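# A SHORT CONVERGENCE PROOF FOR ASYNCHRONOUS LEVEL BUNDLE METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we revisit the two asynchronous level bundle methods of Iutzeler, Malick and de Oliveira for minimizing a sum of finite convex functions over a compact convex set. One method obtains upper bounds from known Lipschitz constants, the other by occasionally coordinating the oracles. We prove that both drive the optimality gap to zero, for exact oracles with finite but possibly unbounded delays. A single short argument covers the two methods: a step-length inequality with a delayed index is set against the Pythagorean inequality for projections. It needs no set convergence and no subsequence, and it also bounds the number of communication rounds. We show by an example that one clause of the original theorem on coordination must be read as referring to the best coordination point, not the latest one.

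*Keywords:* nonsmooth optimization, level bundle methods, asynchronous algorithms.

## 1. Introduction: context, related work and contributions

### 1.1. Nonsmooth optimization with asynchronous oracles

The problem studied here is

$$f_\star:=\min_{x\in X}f(x),\qquad f:=\sum_{i=1}^m f^i, \tag{1}$$

with $X\subset\mathbb R^n$ nonempty, convex and compact, and each $f^i:\mathbb R^n\to\mathbb R$ convex. Every $f^i$ has its own oracle, which returns a value and a subgradient at the point it is sent. A master machine treats the answers one at a time, in order of arrival. We assume throughout that every request is answered after finitely many iterations of the master. No bound on the delays is imposed; this is the totally asynchronous setting of [2].

Level bundle methods [9, 7] need upper bounds on $f_\star$. These are hard to obtain when the oracles work at different points. Iutzeler, Malick and de Oliveira [5] proposed two remedies: estimating $f$ from Lipschitz constants, or occasionally sending the same point to all oracles. Their main results [5, Theorems 1 and 2] are the convergence of the two resulting methods.

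### 1.2. Existing convergence analyses

The proofs in [5] rest on variational analysis. For the first method, the level sets are shown to converge in the Painlevé–Kuratowski sense, the limit is shown to be nonempty by Šmulian's theorem, and convergence of the iterates is deduced from a theorem on projections onto converging sets [12, Proposition 4.9]. The second method receives a separate proof in two parts. A separation lemma and a subsequence argument bound the number of coordinations, and another set limit bounds the number of iterations between two of them.

We know of no other proof of these theorems. Later work on asynchronous bundle methods, such as [4, 3], analyzes different algorithms.

The synchronous theory is more elementary. Each new cut forces a step of a definite length, while the geometry of projections bounds the sum of the squared steps; see [9, 7], or [8, Section 2] for a later account. Projections of a fixed point are also the basis of [1], and the comparison between forced and available movement is developed for general norms in [10]. This route is set aside in [5, Remark 1], because the lower bound on $\|x_{k+1}-x_k\|$ can fail when cuts arrive late.

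### 1.3. Contributions, organization

We show that the synchronous argument survives if $x_k$ is replaced by a suitable recent iterate $x_t$ and the decrease of the upper bound is taken into account. For the first method, the resulting inequality is essentially [5, (11)]. Our observation is that the second method satisfies the same inequality, *whichever way its coordination test comes out*. There is then no need to count coordinations or to compare them with each other. Both theorems follow from the Pythagorean inequality and the convergence of bounded monotone sequences of real numbers.

One point of interpretation must be stated at the outset. Theorem 2 of [5] contains the clause $\lim_k f(\bar x_k)=f_\star$, where $\bar x_k$ is the latest coordination point. Read literally, this clause is false. The proof in [5] establishes convergence of the upper bounds, that is, of the values at the *best* coordination points, and this is the statement we prove.

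Section 2 recalls the methods and checks that their bounds are valid. Section 3 contains the convergence proof. The remaining sections are complements on which the proof does not depend. Section 4 gives the counterexample to the literal clause, and Section 5 derives a complexity bound and treats oracles with bounded errors. No result of [5] is assumed.

## 2. Asynchronous level bundle methods: recalls

### 2.1. Main ingredients

The answer of oracle $i$ at the iterate $x_t$ consists of $f^i(x_t)$ and $g^i_t\in\partial f^i(x_t)$. These subgradients are bounded, since a nonzero $g\in\partial f^i(x)$ satisfies $\|g\|\le f^i(x+g/\|g\|)-f^i(x)$ and $f^i$ is bounded on bounded sets. We fix $G^i>0$ with $\|g^i_t\|\le G^i$ for all $t$, and put $G:=\sum_i G^i$.

The master keeps a set $J^i$ of indices of stored answers, or *cuts*, from oracle $i$. With $\max\emptyset=-\infty$, its model is

$$\check f(x):=\sum_{i=1}^m\ \max_{t\in J^i}\big\{f^i(x_t)+\langle g^i_t,x-x_t\rangle\big\}\ \le\ f(x).$$

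The two methods share the following scheme.

> **Initialization.** Take $x_1\in X$, $\alpha\in(0,1)$, $\mathrm{tol}\ge0$, and finite starting values $f_0^{\rm low}\le f_\star$ and $f_0^{\rm up}>f_\star+\mathrm{tol}$ for $f^{\rm low}$ and $f^{\rm up}$. Put $\hat x=x_{\rm best}=x_1$, $\hat\Delta=\infty$ and $J^i=\emptyset$. Send $x_1$ to every oracle.
>
> **Iteration $k=1,2,\dots$**
>
> *Step 1.* Receive one answer, say from oracle $i$ at $x_t$. Add $t$ to $J^i$ and put $a(i)=t$.
>
> *Step 2.* Compute the gap $\Delta=f^{\rm up}-f^{\rm low}$. If $\Delta\le\mathrm{tol}$, stop and return $x_{\rm best}$. If $\Delta\le\alpha\hat\Delta$, make a *critical step*: put $\hat\Delta=\Delta$ and $\hat x=x_{\rm best}$, and possibly delete cuts.
>
> *Step 3.* Put $f^{\rm lev}=f^{\rm up}-\alpha\Delta$ and $\mathbb X=\{x\in X:\check f(x)\le f^{\rm lev}\}$. If $\mathbb X$ is empty, put $f^{\rm low}=f^{\rm lev}$ and return to Step 2. Otherwise let $x_{k+1}$ be the Euclidean projection of $\hat x$ onto $\mathbb X$.
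>
> *Step 4.* Send $x_{k+1}$ to oracle $i$.

We write $f^{\rm up}_k$ for the upper bound in Step 2 of iteration $k$, and $\Delta_k$, $f_k^{\rm lev}$, $\mathbb X_k$ for the values that produce $x_{k+1}$. Thus $f^{\rm up}_k-f^{\rm lev}_k=\alpha\Delta_k$. Since $x_{k+1}\in\mathbb X_k$, any choice of stored cuts $t_i\in J^i$ satisfies

$$\sum_{i=1}^m\Big(f^i(x_{t_i})+\langle g^i_{t_i},x_{k+1}-x_{t_i}\rangle\Big)\le f_k^{\rm lev}. \tag{2}$$

### 2.2. Upper bounds by estimation and by coordination

The scheme is completed by one of two rules for lowering $f^{\rm up}$.

**Rule U** (estimation; Algorithm 2 of [5]). A Lipschitz constant $\Lambda^i$ of $f^i$ on $X$ is known for each $i$. At the end of Step 3, if every $J^i$ is nonempty, compute

$$w_k:=f_k^{\rm lev}+\sum_{i=1}^m\Big(\Lambda^i\|x_{k+1}-x_{a(i)}\|-\langle g^i_{a(i)},x_{k+1}-x_{a(i)}\rangle\Big). \tag{3}$$

If $w_k<f^{\rm up}$, put $f^{\rm up}=w_k$ and $x_{\rm best}=x_{k+1}$. Under this rule, a deletion that leaves $J^i$ nonempty must spare the latest cut $a(i)$. This convention is tacit in [5], where the proof of Lemma 2 uses that cut.

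**Rule C** (coordination; Algorithm 3 of [5]). A number $L$ is maintained, starting from any $L_0>0$. At the end of Step 3, if no coordination is pending and

$$\|x_{k+1}-x_k\|<\alpha\Delta_k/L, \tag{4}$$

a coordination is *launched* at $x_{k+1}$. This means that each oracle, the next time it is served in Step 4, is sent this point in place of the current iterate. The initial broadcast of $x_1$ also counts as a coordination.

A coordination at $x_t$ is *completed* in the Step 1 that receives the last of its $m$ answers. The master then replaces $L$ by $\max\{L,\|\sum_i g^i_t\|\}$. If $f(x_t)<f^{\rm up}$, it also puts $f^{\rm up}=f(x_t)$ and $x_{\rm best}=x_t$.

Under either rule, $f^{\rm up}$ never increases and $f^{\rm low}$ never decreases. Hence the gap never increases, and $\Delta\le\hat\Delta$. The next lemma, which follows [5], says that a small gap certifies a good solution.

**Lemma 1** (Valid bounds). *Whenever $\Delta<f_0^{\rm up}-f_\star$ in Step 2,*

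$$f_\star\le f(x_{\rm best})\le f^{\rm up}\le f_\star+\Delta .$$

*Proof.* If $\mathbb X$ is empty, then $f\ge\check f>f^{\rm lev}$ on $X$. So $f^{\rm low}\le f_\star$ at all times, and $f^{\rm up}\le f_\star+\Delta<f^{\rm up}_0$. In particular, $f^{\rm up}$ has been updated at least once. Each update ensures $f(x_{\rm best})\le f^{\rm up}$. This is clear for Rule C. For Rule U, the Lipschitz property and (2) give

$$f(x_{k+1})\le\sum_{i=1}^m\Big(f^i(x_{a(i)})+\Lambda^i\|x_{k+1}-x_{a(i)}\|\Big)\le w_k.\qquad\square$$

## 3. Convergence analysis

Split the iterations into consecutive *rounds*, each ending as soon as every oracle has answered in it. This is a usual way to measure asynchronous time; compare the epochs of [11]. As delays are finite, a run with infinitely many iterations has infinitely many rounds. Put

$$M:=G+\sum_{i=1}^m\Lambda^i\quad\text{under Rule U},\qquad M:=\max\{G,L_0\}\quad\text{under Rule C}.$$

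Under Rule C, we have $L\le M$ at all times.

**Lemma 2** (Delayed step length). *Any four consecutive rounds without a critical step or a stop contain iterations $t\le k$ such that*

$$\alpha\Delta_k\ \le\ f^{\rm up}_k-f^{\rm up}_{k+1}+M\|x_{k+1}-x_t\|. \tag{5}$$

*Proof.* No cut is deleted during these rounds.

*Rule U.* Let $k$ be their last iteration. Every oracle has answered at least twice in these rounds, so each index $a(i)$ lies within them and its cut is stored. Let $x_t$ be the point $x_{a(i)}$ farthest from $x_{k+1}$. By (3),

$$f^{\rm up}_{k+1}\le w_k\le f_k^{\rm lev}+M\|x_{k+1}-x_t\|,$$

which is (5).

*Rule C.* A pending coordination is completed by the time each oracle has answered twice more: once to be sent the point, and once to return the cut. So at some iteration $j$ of the first two rounds, no coordination is pending and test (4) is made. If the test fails, then $\alpha\Delta_j\le L\|x_{j+1}-x_j\|$, which gives (5) with $t=k=j$.

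If the test succeeds, a coordination is launched at $x_t$ with $t=j+1$. It is completed at an iteration $k\ge t$ within the four rounds. The update of $f^{\rm up}$, and (2) applied to the $m$ cuts at $x_t$, give

$$f^{\rm up}_k\le f(x_t)\le f_k^{\rm lev}+G\|x_{k+1}-x_t\|,$$

which again implies (5). $\square$

Limits in the next theorem are taken along the successive passes through Step 2. This covers the usual limits as $k\to\infty$. It also covers the case, possible when $\mathrm{tol}=0$, in which a single iteration returns to Step 2 forever.

**Theorem 1** (Convergence). *Consider problem (1) with exact oracles and finite delays, and run the scheme with Rule U or Rule C.*

*(i) If $\mathrm{tol}>0$, the method stops after finitely many steps, with $f_\star\le f(x_{\rm best})\le f_\star+\mathrm{tol}$.*

*(ii) If $\mathrm{tol}=0$, then either the method stops at a minimizer, or $\Delta\to0$, $f^{\rm up}\to f_\star$ and $f(x_{\rm best})\to f_\star$.*

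*Proof.* By Lemma 1 and the monotonicity of the gap, it suffices to exclude an endless run in which $\Delta\ge\delta$ for some $\delta>0$.

Such a run has finitely many critical steps, since each one after the first multiplies $\hat\Delta$ by at most $\alpha$. An empty level set changes the gap to $\alpha\Delta\le\alpha\hat\Delta$, and so forces a critical step. Hence every iteration ends, and there are infinitely many rounds.

Let $s$ be the iteration of the last critical step. From that step on, $\hat x$ and $f^{\rm low}$ are fixed, cuts are only added, and the level $\alpha f^{\rm low}+(1-\alpha)f^{\rm up}$ does not increase. Therefore $\mathbb X_s\supset\mathbb X_{s+1}\supset\cdots$.

For $s<t\le k$, the point $x_t$ is thus the projection of $\hat x$ onto a convex set $\mathbb X_{t-1}$ that contains $x_{k+1}$. So $\langle x_{k+1}-x_t,\,x_t-\hat x\rangle\ge0$. With $r_t:=\|x_t-\hat x\|^2$, this is the Pythagorean inequality

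$$\|x_{k+1}-x_t\|^2\le r_{k+1}-r_t. \tag{6}$$

In particular, $(r_t)_{t>s}$ is nondecreasing, and it is bounded because $X$ is. The sequence $(f_k^{\rm up})$ is nonincreasing and bounded below by $f_0^{\rm low}$. Both sequences therefore converge. But Lemma 2 and (6) provide pairs $t\le k$, with $t$ arbitrarily large, such that

$$\alpha\delta\ \le\ f^{\rm up}_k-f^{\rm up}_{k+1}+M\sqrt{r_{k+1}-r_t}.$$

The right-hand side tends to zero as $t\to\infty$, a contradiction. $\square$

## 4. Best and latest coordination points

Under Rule C, once $f^{\rm up}$ has been updated, $x_{\rm best}$ is the best point at which a coordination has been completed. Theorem 1 shows that these points are minimizing. Let $\bar x_k$ be the point of the latest coordination launched before iteration $k$. It need not be minimizing, even with one oracle and no deletion.

**Example 1.** Let $m=n=1$, $X=[-2,0]$ and $f(x)=\max\{x,x^4\}$, so that $f_\star=0$. The oracle returns the subgradient $1$ at $0$, and $4x^3$ at $x<0$. Run Rule C without deletion, with

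$$x_1=0,\quad \alpha=\tfrac23,\quad L_0=1,\quad f_0^{\rm low}=-3,\quad f_0^{\rm up}=1,\quad \mathrm{tol}=0.$$

From the first answer on, $f^{\rm up}=0$ and $\hat x=x_{\rm best}=0$. Each empty level set multiplies $f^{\rm low}$ by $\frac23$, so the gap stays positive and the levels are negative and nondecreasing.

The first cut is the function $x\mapsto x$. Any cut at a negative point is a decreasing function that is negative at $0$. So the model always takes negative values just left of $0$, and every iteration ends. Moreover, a nonempty level set is an interval with right endpoint $f^{\rm lev}$, so $x_{k+1}=f_k^{\rm lev}$.

At $k=1$ we get $x_2=-2$. Test (4) reads $2<2$ and fails. At $k=2$ the new cut is $-32x-48$. The level $-2$ becomes infeasible, and the next level gives $x_3=-\frac43$. The test reads $\frac23<\frac43$, so a coordination is launched at $x_3$. Its completion at $k=3$ sets $L=4(\frac43)^3$.

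For every $k\ge3$ we have $x_k\in[-\frac43,0)$, so the cut at $x_k$ has slope at most $L$ in absolute value. By (2),

$$\alpha\Delta_k=-f_k^{\rm lev}\le f(x_k)-f_k^{\rm lev}\le L|x_{k+1}-x_k|.$$

The test therefore never succeeds again, and $f(\bar x_k)=\frac{256}{81}\ne f_\star$ for all $k\ge3$.

**Remark 1** (When the latest points are minimizing). If $\mathrm{tol}=0$, no cut is deleted and infinitely many coordinations are launched, then $f(\bar x_k)\to f_\star$ does hold, by Kelley's argument [6]. For coordination points $x_t$ and $x_{t'}$ with $t<t'$, inequality (2) gives $f(x_t)\le f^{\rm lev}_{t'-1}+G\|x_{t'}-x_t\|$. Theorem 1 gives $f_k^{\rm lev}\to f_\star$. So for any $\varepsilon>0$, the sufficiently late coordination points with value at least $f_\star+\varepsilon$ are pairwise at least $\varepsilon/(2G)$ apart. As $X$ is compact, there are finitely many of them.

## 5. Complexity and inexact oracles

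### 5.1. Number of rounds

Summing (5), instead of passing to the limit, makes Theorem 1 quantitative. Let $D$ be the diameter of $X$, and let $\Delta_0:=f_0^{\rm up}-f_0^{\rm low}$.

**Corollary 1** (Complexity). *In the setting of Theorem 1 with $\mathrm{tol}=\varepsilon>0$, the number of rounds completed before the final iteration is at most*

$$\Big(4+\frac8{\alpha^2}\Big)\Big(1+\frac{\log(\Delta_0/\varepsilon)}{\log(1/\alpha)}\Big)+\frac{4M^2D^2}{\alpha^4(1-\alpha^2)\,\varepsilon^2}.$$

*Proof.* Among these rounds, take a maximal string of consecutive ones without a critical step. It is preceded by a round containing a critical step, since the first round contains one. Along the string, $\hat\Delta$ is constant, $\Delta_k>\alpha\hat\Delta$, and (6) holds for the same reason as before.

Divide the string into $N$ blocks of four rounds, with at most three rounds left over, and add up (5) over the blocks. The decreases of $f^{\rm up}$ total at most $\hat\Delta$, because $f^{\rm up}\ge f_\star\ge f^{\rm low}$ throughout. By (6), the squared distances total at most $D^2$. The Cauchy–Schwarz inequality gives $N\alpha^2\hat\Delta\le\hat\Delta+MD\sqrt N$. Using $b\sqrt N\le(N+b^2)/2$ with $b=MD/(\alpha^2\hat\Delta)$, we obtain

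$$N\le\frac2{\alpha^2}+\frac{M^2D^2}{\alpha^4\hat\Delta^2}.$$

Each critical step thus accounts for at most $4N+4$ rounds, including its own. The successive values of $\hat\Delta$ lie in $(\varepsilon,\Delta_0]$, and each is at most $\alpha$ times the previous one. So there are at most $1+\log(\Delta_0/\varepsilon)/\log(1/\alpha)$ of them, and their inverse squares sum to at most $1/((1-\alpha^2)\varepsilon^2)$. Summing over the critical steps gives the bound. $\square$

### 5.2. Oracles with bounded errors

As in [5, Section 5.1], suppose that oracle $i$ returns at $x$ a pair $(f^i_x,g^i_x)$ with

$$f^i_x\ge f^i(x)-\frac{\eta^v}m,\qquad f^i(y)\ge f^i_x+\langle g^i_x,y-x\rangle-\frac{\eta^s}m\quad\text{for all }y\in\mathbb R^n, \tag{7}$$

where $\eta^v,\eta^s\ge0$. The methods use the returned values in place of the true ones.

**Corollary 2** (Inexact oracles). *Consider problem (1) with oracles (7) and finite delays, and assume $f_0^{\rm up}>f_\star+\mathrm{tol}+\eta^s$. Under Rule U or Rule C, either the method stops with $f(x_{\rm best})\le f_\star+\mathrm{tol}+\eta^v+\eta^s$, or else $\mathrm{tol}=0$, $\Delta\to0$ and $\limsup f(x_{\rm best})\le f_\star+\eta^v+\eta^s$.*

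*Proof.* Taking $y=x+g^i_x/\|g^i_x\|$ in (7), when $g^i_x\neq0$, shows that the returned slopes are bounded on $X$. Lemma 2 and the contradiction in the proof of Theorem 1 use no other property of the returned data. So the method stops or $\Delta\to0$.

Since now $\check f\le f+\eta^s$, the proof of Lemma 1 gives $f^{\rm up}\le f_\star+\eta^s+\Delta$. The assumption on $f_0^{\rm up}$ then ensures that $f^{\rm up}$ has been updated by the time the method stops or $\Delta$ is small enough. After any update, the same proof gives $f(x_{\rm best})\le f^{\rm up}+\eta^v$. Together these yield $f(x_{\rm best})\le f_\star+\Delta+\eta^v+\eta^s$. $\square$
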